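# Local Histograms of Occluded Textures: Whole-Image Bounds under Dependence Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**—McCann et al. proved that, in an occlusion of $N$ dependence-decay textures, the histogram over one constant window of $|w|$ pixels is with high probability within $O(\sqrt{N/|w|})$ of a mixture of the textures' value distributions. We strengthen this theorem, with larger constants but no mixing or covariance assumption. The bound extends to arbitrary windows and holds in root mean square over the whole image domain $X$. For independent textures and each pixel value, the mean error is $O(|w|^{-1/2}+\sqrt{N/|X|})$, and both terms are needed. For cube windows in dimension $d\ge2$ and fixed $N$, one event serves all labelings of boundary density at most $\rho$, with an additional mean error $O(\rho^{d/(d+1)})$. For well-separated textures filling regions of nonvanishing area, a constrained fit of local histograms mislabels a fraction $O(\rho^{d/(d+1)})$ of the pixels. Examples with two textures show that the exponent is optimal in both statements.

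**Index Terms**—image segmentation, local histograms, occlusion models, dependent random fields, Grothendieck's inequality, minimax rates

## I. INTRODUCTION

To segment an image is to assign each of its pixels to one of several regions. In histology, neighboring regions often differ in texture although no edge separates them, and local histograms are then a natural feature. McCann, Mixon, Fickus, Castro, Ozolek, and Kovačević [1] justified their use under a weak assumption called *dependence decay*: on any fixed set of $k$ pixels, the histogram of a texture is accurate to $ak^{-1/2}$, except with probability $\delta$.

### A. Previous Work

Massar et al. [2] showed that local histograms of flat random occlusions are mixtures in expectation. Theorem 2 of [1] gives a deviation bound: for $N$ independent dependence-decay textures, the mixture approximation has error at most $a\sqrt{N/|w|}$ with probability at least $(1-\delta)^N$. We know of no stronger result under this hypothesis.

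That theorem concerns one constant window, one pixel, and one labeling chosen in advance. Segmentation, however, fits all local histograms together. Averaging the theorem over the image bounds the expected mean-square error only by $a^2N/|w|+N\delta$, which does not tend to zero as the window grows.

Other analyses assume more about the textures. Zheng [3] treats Gaussian fields, and Neto et al. [4] assume independence at a distance. Concentration inequalities are available for dependency graphs [5], certain finitary codings [6], and piecewise stationary mixing fields [7]. For Gaussian noise, sums over all planar sets of a given perimeter are controlled by Ding and Wirth [8] and Zhang [9]. For piecewise smooth $m\times m$ images in white noise, linear filtering has squared error of order $m^{-2/3}$ [10], and nonlinear methods do better [11]. Dependence decay implies none of these noise assumptions.

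Our method draws on Grothendieck's inequality [12] and the factorization theory of Nikishin [13] and Maurey [14]. Maurey showed that an operator from a space of continuous functions to random variables, if continuous in probability, is bounded in mean square off a small event. Theorem 1 is a quantitative relative of this fact for bounded variables. Truncating a random series and reabsorbing the remainder is a known route to Grothendieck's inequality [15], [16]; we combine it with a fixed point and random rounding. The minimax step in Lemma 1 is standard in factorization theory and also appears in robust statistics [17].

### B. Contributions

We obtain three improvements on [1].

1. We prove the mixture approximation for *arbitrary windows* and in *mean square over the whole image*. For independent textures and each value, we replace $\sqrt{N/|w|}$ by $|w|^{-1/2}+\sqrt{N/|X|}$ in the mean error. If the textures are also stationary and $N\delta\le1$, we remove $N$ from the pointwise error.
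2. For $d\ge2$ and windows such as cubes, we bound the mean error *simultaneously for all labelings* of bounded boundary density, with the optimal exponent.
3. Under separation and region-size conditions, we show that the objective of [1], with a boundary constraint, segments at the *optimal worst-case rate* in the boundary density for $d\ge2$.

### C. Outline

Section II develops the bounds on local histograms. Section III applies them to segmentation, Section IV gives lower bounds, and Section V concludes. The proofs are in the appendices.

## II. MATHEMATICAL FRAMEWORK

After fixing notation, we show that dependence decay, which concerns sums over sets, also controls sums with vector weights. We then apply this to occlusions, first with a fixed labeling and then with all labelings at once.

### A. Notation and Background

Pixels lie in $X=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$ and take values in a finite set $V$. For $h:X\to\mathbb R$, let $\|h\|_q$ be the $\ell^q$ norm, and put
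$$\operatorname{mean}|h|=\|h\|_1/|X|,\qquad \operatorname{rms}(h)=\|h\|_2/\sqrt{|X|}.$$

A *window* is a nonnegative function $w$ on $X$ with sum one. Every window satisfies $|X|^{-1}\le\|w\|_2^2\le\|w\|_\infty$. A window is *constant* if it is uniform on a set of $|w|$ pixels, and then $\|w\|_2^2=\|w\|_\infty=1/|w|$. For $\ell\le\min_i m_i$, we write $u_\ell$ for the constant window on $\{0,\dots,\ell-1\}^d$. The local histogram of an image $f$ is
$$L_wf(x,v)=\sum_{y\in X}w(x-y)\,1_{\{v\}}(f(y)).$$

A *labeling* $\sigma:X\to\{0,\dots,N-1\}$ has regions $X_n=\sigma^{-1}(n)$. The occlusion $O_\sigma\{f_n\}$ is the image $x\mapsto f_{\sigma(x)}(x)$. With $\mathbf e_i$ the coordinate vectors, the *boundary density* of $\sigma$ is
$$\rho(\sigma)=|X|^{-1}\,\#\{(x,i):\sigma(x)\ne\sigma(x+\mathbf e_i)\}.$$
Let $\Sigma_\rho$ be the set of labelings with $\rho(\sigma)\le\rho$. Splitting a shift into unit steps gives
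$$\#\{x:\sigma(x)\ne\sigma(x-z)\}\le\ell\rho|X|\quad\text{for }\sigma\in\Sigma_\rho,\ z\in\{0,\dots,\ell\}^d.\tag{1}$$

We use the bounded differences inequality [18], which includes Hoeffding's. If a function $Y$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then
$$\Pr(Y-\mathbb EY>t)\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).\tag{2}$$

### B. Dependence-Decay Textures

A *texture* $F$ is a random image. It is *flat* if all its pixels have the same distribution $p_F$, and *stationary* if its law is invariant under shifts of $X$. For a flat texture, set
$$\xi_v(y)=1_{\{v\}}(F(y))-p_F(v)\in[-1,1].$$

**Definition 1** (Dependence decay [1]). *A flat texture has $(a,\delta)$-dependence decay if, for every $S\subseteq X$,*
$$\Pr\Big(\max_{v\in V}\Big|\sum_{y\in S}\xi_v(y)\Big|>a\sqrt{|S|}\Big)\le\delta.\tag{3}$$

The set $S$ is fixed before the texture is drawn, as in the proofs in [1]. The condition is imposed at a single level $\delta$, and different sets may fail on different events. Correlations need not decay. For example, let a binary texture be a constant image of uniformly random color with probability $\delta/2$, and otherwise consist of fair coin flips. It satisfies (3) with $a^2=\frac12\log(4/\delta)$, yet any two distinct pixels have covariance $\delta/8$.

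A union bound over many windows would multiply $\delta$ by their number. The next theorem, proved in Appendix A, avoids this loss.

**Theorem 1** (Dependence decay with vector weights). *For each $0<\eta\le1$ there is a constant $C_\eta\ge1$ with the following property. Put*
$$a'=C_\eta(a+1),\qquad\delta'=(1+\eta)\delta.$$
*If $F$ has $(a,\delta)$-dependence decay and $\{U_y\}_{y\in X}$ are fixed vectors in a Euclidean space, then with probability at least $1-\delta'$,*
$$\max_{v\in V}\Big\|\sum_y\xi_v(y)U_y\Big\|\le a'\Big(\max_y\|U_y\|\cdot\sum_y\|U_y\|\Big)^{1/2}.\tag{4}$$

The scalar weights $U_y=1_S(y)$ give back (3) with $a'$ and $\delta'$. The gain is that (4) does not depend on the dimension of the vectors, so each window position can have its own coordinate.

### C. Local Histograms of Occlusions

From now on we fix $\eta$ and assume $0<\delta\le1/8$. The textures $F_0,\dots,F_{N-1}$ have $(a,\delta)$-dependence decay, value distributions $p_n$, and centered indicators $\xi_{n,v}$. The error of the mixture approximation is
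$$\begin{aligned}R_\sigma(x,v)&=L_wO_\sigma\{F_n\}(x,v)-\sum_n[w*1_{X_n}](x)\,p_n(v)\\&=\sum_n[w*(1_{X_n}\xi_{n,v})](x).\end{aligned}\tag{5}$$
Our main theorem bounds it in four ways. Its proof is in Appendix B.

**Theorem 2** (Local histograms are mixtures across the whole image). *Fix any window $w$ and any labeling $\sigma$. Each of the following holds with probability at least $1-N\delta'$, and at least $(1-\delta')^N$ if the textures are mutually independent.*

*(a) For a given $x$,*
$$\max_v|R_\sigma(x,v)|\le a'\sqrt{N\|w\|_\infty}.$$

*(b) Over the whole image,*
$$\max_v\operatorname{rms}\big(R_\sigma(\cdot,v)\big)\le a'\sqrt N\,\|w\|_2.$$

*Now let the textures be mutually independent, and fix $v\in V$ and $0<\gamma<1$. Each of the following holds with probability at least $(1-\gamma)(1-2\delta')^N$.*

*(c) Over the whole image,*
$$\operatorname{mean}|R_\sigma(\cdot,v)|\le a'\Big(1+\sqrt{2\log(1/\gamma)}\Big)\|w\|_2+a'\sqrt{2N/|X|}.$$

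*(d) If the textures are also stationary, then for a given $x$,*
$$|R_\sigma(x,v)|\le a'\Big(2+\sqrt{2\log(2/\gamma)}+2\sqrt{N\delta'}\Big)\sqrt{\|w\|_\infty}.$$

For a constant window, part (a) is Theorem 2 of [1] up to constants. Part (b) reaches the same accuracy in mean square over all $|X|$ windows, at the same confidence as (a). In part (c), the number of textures is divided by the size of the image, where [1] divides it by the size of the window. In part (d), the error bound is free of $N$ whenever $N\delta\le1$, a range that includes every case in which $(1-\delta)^N\ge1/2$.

### D. Labelings That Depend on the Textures

A tissue boundary may follow the structures in the tissue, so that $\sigma$ depends on the textures. Some restriction on $\sigma$ is then necessary, since a labeling could otherwise expose a texture exactly where it takes one chosen value. A bound on the boundary density suffices, as we prove in Appendix C.

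**Theorem 3** (All labelings at once). *Let $d\ge2$ and $0<\rho\le1$. Let $w$ be supported in a cube of side $r\le\min_i m_i$, and put $\kappa=r^d\|w\|_2^2$. With probability at least $1-N\delta'$, simultaneously for all $\sigma\in\Sigma_\rho$ and $v\in V$,*
$$\operatorname{mean}|R_\sigma(\cdot,v)|\le C(d)\Big[a'\sqrt N\,\|w\|_2+\big(\kappa Na'^2\rho^d\big)^{1/(d+1)}\Big],\tag{6}$$
*where $C(d)$ depends only on $d$.*

No independence between textures is needed, and $\kappa=1$ for a constant cube window. As an illustration, let $X$ be a single $r\times r$ constant window, and fix $N$ and $a$. Over all labelings with boundary length $O(r)$, the error is $O(|w|^{-1/3})$, compared with $O(|w|^{-1/2})$ for one fixed labeling. Section IV shows that this change of exponent is unavoidable.

## III. SEGMENTATION ALGORITHM

Let $f=O_\sigma\{F_n\}$ be observed, with $\sigma$ and the $p_n$ unknown. For a candidate labeling $\tau$, let $\theta_\tau(x,\cdot)$ be the histogram of $f$ over the region of $\tau$ containing $x$. Write $\|h\|_{\rm av}^2=|X|^{-1}\sum_{x,v}h(x,v)^2$. With this norm, the objective proposed in [1] is
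$$J(\tau)=\|L_wf-w*\theta_\tau\|_{\rm av}.$$
Unconstrained minimization can overfit: if $N\ge|V|$, labeling each pixel by its value gives $J=0$. We therefore minimize over $\Sigma_\rho$. The following guarantee is proved in Appendix D.

**Theorem 4** (Recovery of the labeling). *Fix $\sigma\in\Sigma_\rho$, let $w=u_r$, and suppose that $\|p_n-p_{n'}\|_2\ge\Delta>0$ for $n\ne n'$. Put*
$$\varepsilon=72\,\Delta^{-2}\big(N|V|a'^2r^{-d}+r\rho\big),$$
*and suppose that $|X_n|>\varepsilon|X|$ for every $n$. With probability at least $1-N\delta'$, every minimizer of $J$ over $\Sigma_\rho$ differs from $\sigma$, after a permutation of the labels, on at most $\varepsilon|X|$ pixels.*

With the other parameters fixed, the choice $r\asymp\rho^{-1/(d+1)}$ gives $\varepsilon=O(\rho^{d/(d+1)})$. For an $m\times m$ image with boundary length $O(m)$, the window has side of order $m^{1/3}$ and the mislabeled fraction is $O(m^{-2/3})$.

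## IV. LOWER BOUNDS AND DISCUSSION

We now test the bounds against explicit textures, constructed in Appendix E.

### A. Lower Bounds

**Theorem 5** (Optimality). *Let $V=\{0,1\}$ and $a^2\ge2\log(4/\delta)$. All textures below are mutually independent and have $(a,\delta)$-dependence decay.*

*(a) If the textures consist of fair coin flips, then for any $w$ and $\sigma$, with probability at least $1/8$,*
$$\operatorname{mean}|R_\sigma(\cdot,1)|\ge\|w\|_2/6.$$

*(b) Let $\sigma$ have $N$ regions of equal size $k\ge4a^2/\delta^2$. There are textures such that, with probability at least $(1-\delta/2)^N(1-e^{-Na^2/8})$, every window satisfies*
$$\operatorname{mean}|R_\sigma(\cdot,1)|\ge\tfrac a4\sqrt{N/|X|}.$$

*Next fix $a$, $\delta$, $d\ge2$, and $N=2$. Let $X=\mathbb Z_m^d$, where $m\to\infty$ through powers of two, and let $4/m\le\rho=\rho_m\to0$. Put $\varepsilon_*=c(d)(\delta a^2\rho^d)^{1/(d+1)}$. For a suitable $c(d)>0$, there are textures with the following two properties.*

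*(c) With probability tending to one, some $\sigma\in\Sigma_\rho$ has $\operatorname{mean}|R_\sigma(\cdot,1)|\ge\varepsilon_*$ for every window.*

*(d) Take any segmentation rule, even one that knows the laws of the textures. There is a nonrandom $\sigma\in\Sigma_\rho$, with both regions of size at least $|X|/4$, on which the rule mislabels at least $\varepsilon_*|X|$ pixels under either matching of labels, with probability tending to one.*

### B. Discussion

Parts (a) and (b) show that both terms of Theorem 2(c) are needed when $N\delta$ and $\gamma$ are small. Taking $w$ uniform on $X$ in part (b) also shows that the factor $\sqrt N$ of [1] cannot be removed at a single pixel for general flat textures. Thus the stationarity assumption in Theorem 2(d) cannot simply be dropped.

Parts (c) and (d) show that the exponent $d/(d+1)$ in Theorems 3 and 4 is optimal. In the plane, the rate $m^{-2/3}$ is familiar as a limitation of linear filtering in white noise [10]. Under dependence decay, it limits every segmentation method.

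The mean square in Theorem 2(b) cannot be replaced by a maximum over pixels. The texture $F_0$ used for part (c) contains, with probability tending to one, constant cubes of growing side, on which the histogram has error $1/2$.

The results have limitations. Our proof gives $C_\eta\approx370$ at $\eta=1$, so [1] remains numerically better for one constant window and moderate $N$. Theorem 2(c) and (d) treat one value at a time. We do not claim optimal dependence on $N$, $\kappa$, or $\delta$ in Theorem 3. Theorem 4 concerns global minimizers and does not analyze the alternating algorithm of [1].

## V. CONCLUSIONS AND FUTURE DIRECTIONS

Although dependence decay is stated for one set of pixels at a time, it controls the whole local histogram transform. This led to stronger forms of the mixture theorem of [1], a version uniform over labelings of bounded boundary density, and a segmentation guarantee. Natural next steps are to reduce the constant in Theorem 1 and to determine the joint dependence on $N$ and $\delta$ in Theorem 3.

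## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* We construct one random set $S$, independent of $F$, that detects any given violation of (4) with probability at least $1/(1+\eta)$.

Put $\omega_y=\|U_y\|$. The case in which all $\omega_y$ vanish is trivial, so by scaling we assume $\max_y\omega_y=1$. Let $D=\sum_y\omega_y$ and
$$\beta=\frac{\eta}{4(1+\eta)},\qquad\epsilon=\frac{\beta^3}{8},\qquad M=\sqrt{2\log(1/\epsilon)},\qquad C_\eta=4M\beta^{-3/2}.$$

*Step 1: A covariance that dominates its own truncation error.* Let $\mathcal K$ be the compact convex set of positive semidefinite matrices $K$, indexed by $X$, with $K(y,y)\le\omega_y^2$ for all $y$. It contains the Gram matrix $K_0$ of the $U_y$.

For $K\in\mathcal K$, let $g=K^{1/2}z$, where $z$ is a standard Gaussian vector. Let $\bar g_y$ be $g_y$ clipped to $[-M\omega_y,M\omega_y]$, and set
$$h=g-\bar g,\qquad\Phi(K)=\mathbb E[hh^T].$$
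The map $\Phi$ is continuous, because the matrix square root is continuous and clipping is Lipschitz. The standard normal density satisfies $\varphi(t+M)\le e^{-M^2/2}\varphi(t)$ for $t\ge0$. Since $g_y$ has variance at most $\omega_y^2$,
$$\mathbb Eh_y^2\le2\omega_y^2\int_0^\infty t^2\varphi(t+M)\,dt\le\epsilon\,\omega_y^2.$$

Hence $K\mapsto\frac12K_0+\frac1{2\epsilon}\Phi(K)$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $K$, which we use from now on. For any $\xi\in\mathbb R^X$, writing $s^2=\xi^TK\xi$, the fixed-point equation gives
$$\Big\|\sum_y\xi(y)U_y\Big\|^2\le2s^2,\qquad\mathbb E\langle h,\xi\rangle^2\le2\epsilon s^2.\tag{7}$$

*Step 2: The random set.* Given $g$, put each $y$ in $S$ independently with probability
$$\pi_y=\tfrac12(\omega_y+\bar g_y/M)\in[0,1].$$
By symmetry $\mathbb E\pi_y=\omega_y/2$, so $\mathbb E|S|=D/2$.

Fix $\xi\in[-1,1]^X$ with $\|\sum_y\xi(y)U_y\|>a'\sqrt D$. By (7), $s>a'\sqrt{D/2}$. Write
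$$\sum_{y\in S}\xi(y)=\frac{\langle M\omega+g,\xi\rangle-\langle h,\xi\rangle}{2M}+\zeta,\qquad\zeta=\sum_y(1_S(y)-\pi_y)\xi(y).$$
Conditional independence gives $\mathbb E\zeta^2\le D/2$. Each of the following four inequalities fails with probability at most $\beta$:
$$|\langle M\omega+g,\xi\rangle|\ge\beta s,\qquad|\langle h,\xi\rangle|\le\frac{\beta s}2,\qquad\zeta^2\le\frac D{2\beta},\qquad|S|\le\frac D{2\beta}.$$
For the first, the variable is Gaussian with variance $s^2$, so its density is at most $1/(s\sqrt{2\pi})$. For the second, (7) and Markov's inequality bound the failure probability by $8\epsilon/\beta^2=\beta$. The last two also follow from Markov's inequality.

When all four hold,
$$\Big|\sum_{y\in S}\xi(y)\Big|\ge\frac{\beta s}{4M}-\sqrt{\frac D{2\beta}}\overset{(a)}{>}a\sqrt{\frac D{2\beta}}\ge a\sqrt{|S|},$$
where (a) uses $s>C_\eta(a+1)\sqrt{D/2}$. This happens with probability at least $1-4\beta=1/(1+\eta)$.

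*Step 3: Averaging.* The law of $S$ does not depend on $\xi$. Draw $S$ independently of $F$, and let $\mathcal B$ be the event that (4) fails. For each realization of $F$ in $\mathcal B$, apply Step 2 to a vector $\xi_v$ that violates (4). This gives the first inequality in
$$\frac{\Pr(\mathcal B)}{1+\eta}\le\Pr\Big(\max_v\Big|\sum_{y\in S}\xi_v(y)\Big|>a\sqrt{|S|}\Big)\le\delta.$$
The second follows from (3) by conditioning on $S$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

We first show that second moments are controlled once probability mass $\delta'$ is discarded.

**Lemma 1** (Second moments after reweighting). *Let $F$ have $(a,\delta)$-dependence decay. Fix $v$ and $S\subseteq X$, and write $\xi=\xi_v$.*

*(i) There is a function $\phi=\phi(F)\in[0,1]$ with $\mathbb E\phi\ge1-\delta'$ such that*
$$\mathbb E[\phi\,\xi^TK\xi]\le a'^2|S|\tag{8}$$
*for every positive semidefinite $K$ supported on $S\times S$ with diagonal entries at most one.*

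*(ii) If $F$ is stationary and $S=X$, then $\phi$ can be chosen shift invariant, and then $\mathbb E[\phi\langle c,\xi\rangle^2]\le a'^2\|c\|_2^2$ for all $c\in\mathbb R^X$.*

*Proof:* Each admissible $K$ is the Gram matrix of vectors that have norm at most one and vanish off $S$. By Theorem 1, (8) holds for this $K$ when $\phi$ is the indicator of a suitable event of probability at least $1-\delta'$.

The admissible $K$, and the functions $\phi:V^X\to[0,1]$ with $\mathbb E\phi\ge1-\delta'$, form finite-dimensional compact convex sets. The left side of (8) is bilinear in $(\phi,K)$. The minimax theorem [19] therefore gives $\min_\phi\max_K=\max_K\min_\phi\le a'^2|S|$, proving (i).

For (ii), the admissible $K$ are permuted by shifts. By stationarity, every shift of a valid $\phi$ is valid, and so is the average of these shifts. For this average, the matrix $\Gamma=\mathbb E[\phi\,\xi\xi^T]$ is real, symmetric, and shift invariant. The characters $\chi$ of $X$ thus form an eigenbasis, with eigenvalues $\mu_\chi$.

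The matrix $K(y,y')=\operatorname{Re}\big(\chi(y)\overline{\chi(y')}\big)$ is admissible, and for it (8) reads $\mu_\chi|X|\le a'^2|X|$. All eigenvalues of $\Gamma$ are therefore at most $a'^2$. ∎

*Proof of (a):* Put $c_n(y)=w(x-y)1_{X_n}(y)$ and $\alpha_n=\|c_n\|_1$, so that $\sum_n\alpha_n=1$. Apply Theorem 1 to $F_n$ with $U_y=c_n(y)$. With probability at least $1-\delta'$,
$$\max_v|\langle c_n,\xi_{n,v}\rangle|\le a'\sqrt{\|w\|_\infty\alpha_n}.\tag{9}$$
These $N$ events hold together with the stated probabilities, by a union bound or by independence. Now sum over $n$ in (5) and use $\sum_n\sqrt{\alpha_n}\le\sqrt N$. ∎

*Proof of (b):* Put $Z_{n,v}=w*(1_{X_n}\xi_{n,v})$. Apply Theorem 1 to $F_n$ with $U_y=1_{X_n}(y)\,w(\cdot-y)\in\mathbb R^X$. With probability at least $1-\delta'$,
$$\max_v\|Z_{n,v}\|_2\le a'\|w\|_2\sqrt{|X_n|}.\tag{10}$$
Intersect these events as before, and use $\sum_n\sqrt{|X_n|}\le\sqrt{N|X|}$. ∎

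For the remaining parts, we drop $v$ from the notation and change the measure. Suppose that $G_n$ is an event determined by $F_n$ with $\Pr(G_n)\ge1-\delta'$, and that $\phi_n$ comes from Lemma 1 applied to $F_n$. Then $\psi_n=\phi_n1_{G_n}$ satisfies $\mathbb E\psi_n\ge1-2\delta'\ge1/2$.

Let $\mathbb Q$ be the probability measure with density $\prod_n(\psi_n/\mathbb E\psi_n)$. Under $\mathbb Q$ the textures remain independent, and every $G_n$ holds almost surely. Since $\psi_n\le1$, every event $\mathcal A$ satisfies
$$\Pr(\mathcal A)\ge(1-2\delta')^N\,\mathbb Q(\mathcal A).$$
It thus suffices to prove (c) and (d) with $\mathbb Q$-probability at least $1-\gamma$.

*Proof of (c):* Let $G_n$ be the event (10), and take $\phi_n$ from Lemma 1(i) with $S=X_n$. Put $b_n=1_{X_n}\mathbb E_{\mathbb Q}\xi_n$ and $s_n=\operatorname{sign}(b_n)$. By (8) with $K=s_ns_n^T$,
$$\|b_n\|_1=\mathbb E_{\mathbb Q}\langle s_n,\xi_n\rangle\le\big(2\,\mathbb E[\phi_n\langle s_n,\xi_n\rangle^2]\big)^{1/2}\le a'\sqrt{2|X_n|}.$$
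Since $\mathbb E_{\mathbb Q}R_\sigma=\sum_nw*b_n$ and convolution with $w$ does not increase the $\ell^1$ norm,
$$\operatorname{mean}|\mathbb E_{\mathbb Q}R_\sigma|\le a'\sqrt{2N/|X|}.\tag{11}$$

Next let $Y=\|\sum_n(Z_n-\mathbb E_{\mathbb Q}Z_n)\|_2$ and $\Lambda=a'\|w\|_2\sqrt{|X|}$. Independence and (10) give
$$\mathbb E_{\mathbb Q}Y^2\le\sum_n\mathbb E_{\mathbb Q}\|Z_n\|_2^2\le\Lambda^2.$$
Changing $F_n$ within $G_n$ changes $Y$ by at most $2a'\|w\|_2\sqrt{|X_n|}$, and the squares of these numbers sum to $4\Lambda^2$. By (2), with $\mathbb Q$-probability at least $1-\gamma$,
$$Y\le\Lambda\big(1+\sqrt{2\log(1/\gamma)}\big).$$
Since $\operatorname{mean}|R_\sigma-\mathbb E_{\mathbb Q}R_\sigma|\le Y/\sqrt{|X|}$, adding (11) proves (c). ∎

*Proof of (d):* Let $G_n$ be the event (9), take $\phi_n$ from Lemma 1(ii), and put $T_n=\langle c_n,\xi_n\rangle$. By shift invariance, $\mathbb E[\phi_n\xi_n(y)]$ does not depend on $y$. Lemma 1(ii) with $c\equiv1/|X|$ and the Cauchy–Schwarz inequality bound its absolute value by $a'|X|^{-1/2}$. Therefore
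$$|\mathbb E[\psi_nT_n]|\le|\mathbb E[\phi_nT_n]|+\mathbb E[\phi_n1_{G_n^c}|T_n|]\overset{(a)}{\le}\frac{a'\alpha_n}{\sqrt{|X|}}+a'\sqrt{\delta'}\,\|c_n\|_2,$$
where (a) uses Cauchy–Schwarz and Lemma 1(ii) for the second term.

The $c_n$ have disjoint supports, so $\sum_n\|c_n\|_2\le\sqrt N\|w\|_2$. Dividing by $\mathbb E\psi_n\ge1/2$ and summing gives
$$|\mathbb E_{\mathbb Q}R_\sigma(x)|\le2a'\big(1+\sqrt{N\delta'}\big)\sqrt{\|w\|_\infty}.$$
Under $\mathbb Q$, the $T_n$ are independent and obey (9). By (2), their sum $R_\sigma(x)$ is within $a'\sqrt{2\|w\|_\infty\log(2/\gamma)}$ of its mean with probability at least $1-\gamma$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*Proof:* Below, $C$ denotes constants depending only on $d$. Put
$$\ell_*=(\kappa Na'^2/\rho)^{1/(d+1)}\ge1,$$
so that the second term in brackets in (6) equals $\rho\ell_*$. Let $L$ be the largest power of two not exceeding $r$, and $\ell_0$ the largest not exceeding $\min(\ell_*,L)$. The index $\ell$ ranges over the powers of two in $[\ell_0,L]$. Set $\lambda_L=1$, and $\lambda_\ell=(\ell_0/\ell)^{1/2}$ for $\ell<L$. Then $\sum_\ell\lambda_\ell\le5$.

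*Step 1: An event that does not involve $\sigma$.* Define
$$A_{n,v,\ell}(x,z)=\sum_yw(x-y)\,u_\ell(y-z)\,\xi_{n,v}(y).$$
Apply Theorem 1 to each texture with the vectors
$$U_y=\Big(\sqrt{\lambda_\ell\ell^d}\;w(x-y)\,u_\ell(y-z)\Big)_{\ell,x,z},$$
which satisfy $\|U_y\|^2\le5\|w\|_2^2$. With probability at least $1-N\delta'$,
$$\sum_\ell\lambda_\ell\ell^d\|A_{n,v,\ell}\|_2^2\le5a'^2\|w\|_2^2|X|\quad\text{for all }n,v.\tag{12}$$
The rest of the proof is deterministic on this event.

For any $h:X\to\mathbb R$,
$$\big[w*\big((u_\ell*h)\,\xi_{n,v}\big)\big](x)=\sum_zh(z)A_{n,v,\ell}(x,z).$$
For each $z$, at most $(2r)^d$ values of $x$ have $A_{n,v,\ell}(x,z)\ne0$. By Cauchy–Schwarz, the $\ell^1$ norm of the displayed function is at most $(2r)^{d/2}\|h\|_2\|A_{n,v,\ell}\|_2$. With (12), this gives
$$\operatorname{mean}\big|w*\big((u_\ell*h)\,\xi_{n,v}\big)\big|\le Ca'\sqrt{\frac{\kappa}{\lambda_\ell\ell^d}}\;\operatorname{rms}(h).\tag{13}$$

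*Step 2: Splitting a labeling into scales.* Take any $\sigma\in\Sigma_\rho$, and write $g_n=1_{X_n}$. For $\ell<L$, let $\nu_\ell$ be the constant window on $\{0,\ell\}^d$, and put $h_{n,\ell}=g_n-\nu_\ell*g_n$. Since $u_{2\ell}=u_\ell*\nu_\ell$, telescoping gives
$$g_n=(g_n-u_{\ell_0}*g_n)+\sum_{\ell<L}u_\ell*h_{n,\ell}+u_L*g_n.\tag{14}$$
By (1), $\sum_n\operatorname{mean}|g_n-g_n(\cdot-z)|\le2\ell\rho$ for $z\in\{0,\dots,\ell\}^d$. Averaging over $z$, and using $|h_{n,\ell}|\le1$, we obtain
$$\sum_n\operatorname{mean}|g_n-u_{\ell_0}*g_n|\le2\ell_0\rho,\qquad\sum_n\operatorname{rms}(h_{n,\ell})^2\le2\ell\rho.\tag{15}$$

*Step 3: Summing the scales.* Insert (14) into (5). Since $|\xi_{n,v}|\le1$, the first terms of (14) contribute at most $2\ell_0\rho\le2\rho\ell_*$ to $\operatorname{mean}|R_\sigma(\cdot,v)|$.

The last terms contribute at most $Ca'\sqrt N\|w\|_2$. This follows from (13), $L>r/2$, and $\sum_n\operatorname{rms}(g_n)\le\sqrt N$.

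The middle terms occur only if $\ell_0<L$, in which case $\ell_0>\ell_*/2$. By (15), $\sum_n\operatorname{rms}(h_{n,\ell})\le\sqrt{2N\ell\rho}$. Hence, by (13), they contribute at most
$$Ca'\sqrt{\kappa N\rho}\;\ell_0^{(1-d)/2}\sum_{\ell<L}(\ell/\ell_0)^{(3-2d)/4}\overset{(a)}{\le}Ca'\sqrt{\kappa N\rho}\;\ell_*^{(1-d)/2}\overset{(b)}{=}C\rho\ell_*.$$
Here (a) sums a geometric series, using $d\ge2$, and (b) uses $\kappa Na'^2=\rho\ell_*^{d+1}$. Adding the three contributions proves (6). ∎

## APPENDIX D
## PROOF OF THEOREM 4

*Proof:* Work on the event that (10) holds for every $n$. Put $\theta(x,v)=p_{\sigma(x)}(v)$ and $t^2=N|V|a'^2r^{-d}$. Then $L_wf=w*\theta+R_\sigma$ and $\|R_\sigma\|_{\rm av}\le t$.

Let $\hat p_n$ be the histogram of $f$ on $X_n$. Since $w$ sums to one,
$$|X_n|\big(\hat p_n(v)-p_n(v)\big)=\sum_xZ_{n,v}(x).$$
Cauchy–Schwarz and (10) give $|X_n|(\hat p_n(v)-p_n(v))^2\le a'^2r^{-d}|X|$. Summing over $n$ and $v$ yields $\|\theta_\sigma-\theta\|_{\rm av}\le t$. Convolution with $w$ does not increase this norm, so $J(\sigma)\le2t$.

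Let $\hat\sigma$ be a minimizer and $\hat\theta=\theta_{\hat\sigma}$. Any two probability vectors are at squared distance at most 2. By Jensen's inequality and (1), both $\|\theta-w*\theta\|_{\rm av}^2$ and $\|\hat\theta-w*\hat\theta\|_{\rm av}^2$ are at most $2r\rho$. Thus
$$\|\hat\theta-\theta\|_{\rm av}\le2\sqrt{2r\rho}+J(\hat\sigma)+\|R_\sigma\|_{\rm av}\le2\sqrt{2r\rho}+3t.$$
The square of the right side is at most $16r\rho+18t^2\le\varepsilon\Delta^2/4$.

Call $x$ *good* if $\|\hat\theta(x,\cdot)-\theta(x,\cdot)\|_2<\Delta/2$. All but at most $\varepsilon|X|$ pixels are good, so each $X_n$ contains a good pixel $x_n$. Put $\pi(n)=\hat\sigma(x_n)$. The histogram of the estimated region $\pi(n)$ is at distance less than $\Delta/2$ from $p_n$. By separation, $\pi$ is injective and hence a permutation.

If $x\in X_n$ is good and $\hat\sigma(x)=\pi(n')$, then one histogram is at distance less than $\Delta/2$ from both $p_n$ and $p_{n'}$. This forces $n=n'$, so $\hat\sigma=\pi\circ\sigma$ at every good pixel. ∎

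## APPENDIX E
## PROOF OF THEOREM 5

Since $\xi_0=-\xi_1$ for a binary texture, we need only check (3) for $v=1$. By (2), a sum of $j$ independent Bernoulli variables deviates from its mean by more than $\frac a2\sqrt j$ with probability at most
$$2e^{-a^2/2}\le\delta/2.\tag{16}$$

*Proof of (a):* Dependence decay follows from (16). We have $R_\sigma(x,1)=\frac12\sum_yw(x-y)s_y$, with independent fair signs $s_y$. Khintchine's inequality, in the form $\mathbb E|\sum_yc_ys_y|\ge\|c\|_2/\sqrt2$ [20], shows that $Y=\operatorname{mean}|R_\sigma(\cdot,1)|$ satisfies $\mathbb EY\ge\|w\|_2/\sqrt8$. Also $\mathbb EY^2\le\|w\|_2^2/4$. The Paley–Zygmund inequality gives
$$\Pr\big(Y\ge\tfrac12\mathbb EY\big)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\frac18,$$
and $\frac12\mathbb EY\ge\|w\|_2/6$. ∎

*Proof of (b):* Put $b=a/(2\sqrt k)\le\delta/4$. Independently for each $n$, let $B_n=b$ with probability $1-\delta/2$, and $B_n=-b(2/\delta-1)$ otherwise. Then $\mathbb EB_n=0$ and $|B_n|\le1/2$. Given $B_n$, let the pixels of $F_n$ be independent Bernoulli variables with means $\frac12+B_n1_{X_n}(y)$. This texture is flat.

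When $B_n=b$, the conditional mean of $\sum_{y\in S}\xi_{n,1}(y)$ is $b|S\cap X_n|\le\frac a2\sqrt{|S|}$. Together with (16), this proves (3).

With probability $(1-\delta/2)^N$, all $B_n$ equal $b$. Condition on this event. For every window,
$$\frac1{|X|}\sum_xR_\sigma(x,1)=\frac1{|X|}\sum_y\xi_{\sigma(y),1}(y).$$
The right side has mean $b$. By (2), it is at least $b/2=\frac a4\sqrt{N/|X|}$, except with probability at most $e^{-|X|b^2/2}=e^{-Na^2/8}$. ∎

*Construction for (c) and (d):* We use independent blocks, a standard device for lower bounds (see, e.g., [7]). Put $A=\delta a^2/4$. Let $\ell$ be the smallest power of two with $\ell^{d+1}\ge8dA/\rho$, and set
$$q=A\ell^{-d},\qquad B=(m/\ell)^d.$$
As $m\to\infty$, we have $\ell\to\infty$ and $\ell=O(m^{1/(d+1)})$. Hence $q\to0$, and $qB=Am^d\ell^{-2d}\to\infty$ because $d\ge2$. For large $m$, $\ell$ divides $m/2$, and the minimality of $\ell$ gives $q/32\ge\varepsilon_*$ for a suitable $c(d)$.

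Tile $X$ by $B$ cubes $Q$ of side $\ell$. Give them independent types $t_Q\in\{-1,0,1\}$, with probabilities $q$, $1-2q$, and $q$. Given the types, let the pixels of $F_0$ be independent Bernoulli variables with mean $(1+t_Q)/2$ on $Q$. Let $F_1\equiv1$, which satisfies (3) trivially.

The texture $F_0$ is flat. Given the types, its centered sum over $S$ has mean $\frac12\sum_Qt_Q|S\cap Q|$. This quantity is centered and has variance at most $q\ell^d|S|/2=A|S|/2$. By Chebyshev's inequality, its absolute value exceeds $\frac a2\sqrt{|S|}$ with probability at most $\delta/2$. Together with (16), this proves (3).

Finally, a union of at most $2qB$ cubes has boundary density at most
$$2qB\cdot2d\,\ell^{d-1}/m^d=4dA\,\ell^{-d-1}\le\rho/2.\tag{17}$$

*Proof of (c):* With probability tending to one, the number of cubes of type 1 lies between $qB/2$ and $2qB$. Set $\sigma=0$ on these cubes and $\sigma=1$ elsewhere. Then $\sigma\in\Sigma_\rho$ by (17), and $R_\sigma(\cdot,1)=\frac12\,w*1_{X_0}$. The mean of this function is at least $q/4\ge\varepsilon_*$. ∎

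*Proof of (d):* Draw $\sigma$ at random, independently of the textures. Set $\sigma=1$ on the half $\{x:x_1\ge m/2\}$. Independently give each cube in the other half label 1 with probability $q$, and label 0 otherwise.

With probability tending to one, at most $2qB$ of these cubes receive label 1. In that case both regions have size at least $|X|/4$ for large $m$, and (17) gives $\rho(\sigma)\le2/m+\rho/2\le\rho$.

Let $W$ be the set of cubes in the randomly labeled half that have label 1 or type 1. The observed image equals 1 on all of them, and $|W|\ge qB/4$ with probability tending to one. Conditional on $W$ and the image, the labels of these cubes are independent. Each equals 1 with probability $1/(2-q)\in[1/2,2/3]$.

Condition also on any randomness in the rule, so that its output $\hat\sigma$ is fixed. Independently, each cube of $W$ has probability at least $1/3$ of carrying a label different from the majority value of $\hat\sigma$ on it, with ties broken arbitrarily. By (2), at least $|W|/4$ cubes do so, except with probability at most $e^{-|W|/72}$. At least half the pixels of each such cube are mislabeled. The mislabeled fraction is then at least
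$$|W|/(8B)\ge q/32\ge\varepsilon_*.$$

The same argument applies to $1-\hat\sigma$. Thus, with probability tending to one, $\sigma$ is admissible and the rule fails under both matchings. Averaging over $\sigma$ yields a nonrandom admissible labeling with the stated property. ∎
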